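# Fast Rates from Logarithmically Many Labels in Online Prediction with Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of individual binary sequences with $N$ experts when the learner may abstain at cost $c<\frac12$ and sees an outcome only if it asks for it. Write $\gamma=1-2c$. We show that regret $8\log N/\gamma$, which is of the optimal order when all $T$ outcomes are revealed, can be guaranteed against an adaptive adversary with only $O(N\gamma^{-2}\log T)$ label queries in expectation. Without abstention, this many labels give nearly linear regret. For $c\ge\frac14$ and long horizons, we prove that the optimal number of labels for regret $R\ge 8\log N/\gamma$ is $\Theta(N\gamma^{-2}\log(T/R))$. If outcomes are revealed only upon abstention, the minimax regret in the same regime is $\Theta(N\gamma^{-1}\log T)$. We also give high-probability bounds and extensions to large classes of experts.

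## 1 Introduction

Suppose that a learner has to predict an arbitrary sequence $y_1,\dots,y_T\in\{0,1\}$. In round $t$ it receives the advice $y_{t,1},\dots,y_{t,N}\in\{0,1\}$ of $N\ge2$ experts, makes a randomized prediction $\hat y_t$, and pays $\ell(\hat y_t,y_t)=\mathbb I\{\hat y_t\ne y_t\}$. Its expected regret is
$$R_T=\max_{i\in[N]}\mathbb E\sum_{t=1}^T\big(\ell(\hat y_t,y_t)-\ell(y_{t,i},y_t)\big).$$
When every outcome is revealed, the optimal regret is of order $\sqrt{T\log N}$ (Cesa-Bianchi and Lugosi, 2006). In *label-efficient prediction* (Helmbold and Panizza, 1997) the learner may look at only $Q$ outcomes, and the optimal regret becomes $T\sqrt{\log N/Q}$ (Cesa-Bianchi, Lugosi and Stoltz, 2005). Keeping the full-information rate thus takes a constant fraction of all labels.

Neu and Zhivotovskiy (2020) showed that the full-information problem changes completely if the learner has the reject option of Chow (1970). This is an extra prediction $*$ with loss $\ell(*,y)=c<\frac12$. With it, the regret drops to $O(\log N/\gamma)$, where $\gamma=1-2c$. Their learner sees every outcome, and we ask *how many of these outcomes it needs to see*.

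> **The protocol of label-efficient prediction with abstentions**
>
> For $t=1,\dots,T$:
> 1. Knowing everything that happened in earlier rounds, the environment chooses the advice and the outcome $y_t$, and shows only the advice.
> 2. The learner predicts $\hat y_t\in\{0,*,1\}$ and suffers the unobserved loss $\ell(\hat y_t,y_t)$.
> 3. The learner decides whether to query $y_t$.

We write $Q_T$ for the expected number of queries. Neu and Zhivotovskiy explain their fast rate by an analogy between abstention and curvature of the loss. This analogy suggests the trade-off $R_TQ_T\gtrsim T$, which does hold for the square loss (Appendix A). We show instead that constant regret needs only $O(\log T)$ labels, on every sequence.

The closest earlier result is due to Puchkin and Zhivotovskiy (2021), who obtained exponential label savings through abstention in pool-based active learning; see also Zhu and Nowak (2022). There the data are i.i.d., so a hypothesis that looks bad can be discarded for good. In our setting, an expert that is far behind can still win. Selective sampling methods such as that of Sekhari et al. (2023) allow adversarial instances, but assume a stochastic model for the labels. Castro, Hellström and van Erven (2023) keep worst-case regret guarantees and use about $\sqrt T$ labels when one expert is better than the others in expectation.

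For strongly convex losses, van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2022) use a negative term in the regret to query less often when the variance of the predictions is large. We borrow from them, and from Puchkin and Zhivotovskiy, the idea of paying for missing labels with negative regret. To our knowledge, no earlier method keeps the full-information regret with polylogarithmically many labels on all sequences.

**Our contributions.** In Section 2 we give a simple algorithm that guarantees
$$R_T\le\frac{8\log N}{\gamma}\qquad\text{and}\qquad Q_T\le\frac{49N}{\gamma^2}\log\Big(1+\frac{\gamma T}{8}\Big).$$
In Section 3 we obtain regret $O(N\gamma^{-1}\log T)$ when abstaining is the only way to see a label. Section 4 shows that both results are optimal up to absolute constants for $c\ge\frac14$ and long horizons. Section 5 gives high-probability bounds and replaces the factor $N$ by an eluder dimension or a disagreement coefficient.

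**Notation.** We write $a\vee b=\max\{a,b\}$ and $[N]=\{1,\dots,N\}$. Throughout, $c\in[0,\frac12)$ and
$$\gamma=1-2c,\qquad \eta=\gamma/8,\qquad \kappa=\gamma/3 .$$
The instantaneous regret is $r_{t,i}=\ell(\hat y_t,y_t)-\ell(y_{t,i},y_t)\in[-1,1]$. Expert $i$ *dissents* in round $t$ if $y_{t,i}\ne\hat y_t$. Thus all experts dissent when the learner abstains, and $r_{t,i}=0$ when $i$ does not dissent. We denote by $\mathbb E_t$ the expectation given the earlier rounds and the environment's choices in round $t$.

## 2 Algorithm and main result

We predict with the randomized rule of Neu and Zhivotovskiy (2020). Given positive weights $v_1,\dots,v_N$, let $u\le\frac12$ be the fraction of the total weight held by the experts that advise the minority label. The rule $\mathrm{Vote}(v)$ abstains with probability $2u$ and otherwise outputs the majority label, with ties broken arbitrarily.

The query rule rests on the following intuition. Abstention lets the learner gain about $\gamma$ on an expert per dissent, on average. A large lead takes long to lose, so it can be checked rarely. We therefore keep a counter $z_{t,i}$ that estimates the rescaled lead over expert $i$, and check the dissents of $i$ with probability inversely proportional to it. This is a signed version of the approximate counter of Morris (1978).

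Experts that are not checked are treated as asleep (Freund et al., 1997). The others receive a multiplicative update in the style of Gaillard, Stoltz and van Erven (2014), with a bonus $\kappa$ that forces the leads to grow.

> **Algorithm 1: Label-efficient prediction with abstentions**
>
> **Input:** $\lambda\in(0,1]$. **Initialization:** $w_{1,i}=z_{1,i}=1$ for all $i$.
>
> For $t=1,2,\dots$:
> 1. Set $s_{t,i}=\lambda/(z_{t,i}\vee1)$ and predict $\hat y_t=\mathrm{Vote}\big((w_{t,i}s_{t,i})_{i}\big)$.
> 2. Draw an independent $U_t$ uniformly from $[0,1]$ and let $A_t=\{i: y_{t,i}\ne\hat y_t,\ U_t\le s_{t,i}\}$.
> 3. If $A_t\neq\emptyset$, query $y_t$, and for $i\in A_t$ set
> $$w_{t+1,i}=w_{t,i}\big(1+\eta(r_{t,i}+\kappa)\big),\qquad z_{t+1,i}=z_{t,i}-\eta\, r_{t,i}\,(z_{t,i}\vee1).$$
> All other values stay unchanged.

The algorithm takes $O(N)$ time per round and does not need to know $T$.

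**Theorem 1.** *For every $\lambda\in(0,1]$, every $T$ and every environment, Algorithm 1 satisfies*
$$R_T\le\frac{8\log N}{\lambda\gamma}\qquad\text{and}\qquad Q_T\le\frac{49N}{\gamma^2}\log\Big(1+\frac{\lambda\gamma T}{8}\Big).$$

Let $Q_T^*(R)$ be the infimum of the worst-case value of $Q_T$ over all learners that guarantee $R_T\le R$. Theorem 1 and the lower bound of Section 4 determine this quantity.

**Corollary 2.** *If $c\in[\frac14,\frac12)$, $R\ge 8\log N/\gamma$ and $T/R\ge(25N/\gamma)^2$, then, up to absolute constants,*
$$Q^*_T(R)=\Theta\Big(\frac N{\gamma^2}\log\frac TR\Big).$$

In this range the optimal regret decays exponentially in the label budget $Q$, as $Te^{-\Theta(\gamma^2Q/N)}$, until it reaches the full-information level.

The proof of Theorem 1 uses two lemmas. The first shows that abstention pays for the bonus $\kappa$. We omit the time index.

**Lemma 3.** *If $\hat y=\mathrm{Vote}(v)$, then for either outcome $y$,*
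$$\mathbb E\sum_i v_i\,(r_i+\kappa)\,\mathbb I\{i\text{ dissents}\}\le0 .$$

*Proof.* Normalize so that $\sum_iv_i=1$. If $y$ is the majority label, the learner's expected loss is $2uc$ and the experts' weighted loss is $u$. Otherwise these losses are $2uc+1-2u$ and $1-u$. In both cases $\mathbb E\sum_iv_ir_i=-\gamma u$, as observed by Neu and Zhivotovskiy. The expected weight of the dissenters is $2u+(1-2u)u\le3u$. Hence the left-hand side is at most $-\gamma u+3\kappa u=0$. ∎

The second lemma links the weights to the counters through the function
$$G(z)=\begin{cases}e^{z-1}&z\le1,\\ z&z\ge1.\end{cases}$$
This function is convex and satisfies $G'(z)=G(z)/(z\vee1)$. Its logarithm is increasing, concave, and at most $z-1$.

**Lemma 4.** *For all $z\in\mathbb R$ and $r,\rho\in[-1,1]$,*
$$G\big(z-\eta r(z\vee1)\big)\ge(1-\eta r)\,G(z)\quad\text{and}\quad\big(1+\eta(\rho+\kappa)\big)(1-\eta r)\ge1+\eta(\rho-r)+\frac{\gamma^2}{48}.$$

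*Proof.* The first inequality says that $G$ lies above its tangent at $z$. The product in the second equals $1+\eta(\rho-r)+\eta\kappa-\eta^2r(\rho+\kappa)$. Here $\eta\kappa=\gamma^2/24$ and $\eta^2r(\rho+\kappa)\le\frac43\eta^2=\gamma^2/48$. ∎

*Proof of Theorem 1.* Write $w_i,z_i$ for the values after round $T$, and $n_i$ for the number of rounds with $i\in A_t$. A dissenter $i$ belongs to $A_t$ with conditional probability $s_{t,i}$. So Lemma 3 gives
$$\mathbb E_t\sum_i(w_{t+1,i}-w_{t,i})=\eta\,\mathbb E_t\sum_iw_{t,i}s_{t,i}(r_{t,i}+\kappa)\,\mathbb I\{i\text{ dissents}\}\le0. \tag{1}$$
Thus $\mathbb E\sum_iw_i\le N$. Since $s_{t,i}(z_{t,i}\vee1)=\lambda$, the counters are unbiased:
$$\mathbb E z_i=1-\eta\lambda\,\mathbb E\sum_{t=1}^Tr_{t,i}\le1+\eta\lambda T. \tag{2}$$
Jensen's inequality then yields
$$\mathbb E\sum_i\log w_i\le0\qquad\text{and}\qquad\mathbb E\log G(z_i)\le\log(1+\eta\lambda T). \tag{3}$$

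By Lemma 4 with $\rho=r$, each update of expert $i$ multiplies $w_{t,i}G(z_{t,i})$ by at least $1+\gamma^2/48\ge e^{\gamma^2/49}$, whatever the outcome. This product starts at $1$, so
$$\log w_i+\log G(z_i)\ge\gamma^2n_i/49\ge 0. \tag{4}$$

For the regret, (4) gives $1-z_i\le-\log G(z_i)\le\log w_i$. By (2),
$$\eta\lambda\,\mathbb E\sum_tr_{t,i}\le\mathbb E\log w_i\le\log N.$$
For the labels, the number of queries is at most $\sum_in_i$. Summing (4) over $i$ and applying (3) gives $\gamma^2Q_T/49\le N\log(1+\eta\lambda T)$. ∎

## 3 Feedback only upon abstention

Abstaining often means passing the instance to a human, whose answer is the learner's only feedback. We now consider the variant in which $y_t$ is revealed if and only if $\hat y_t=*$. Gangrade et al. (2021) studied this feedback with a different benchmark, an error-free abstaining classifier, and obtained $\tilde O(\sqrt{NT})$ bounds on mistakes and on excess abstentions. For our benchmark, label-efficient prediction gives regret of order $T^{2/3}$.

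Abstaining whenever Algorithm 1 makes a query already gives regret $O(N\gamma^{-2}\log T)$. To get the optimal power of $\gamma$, we charge each forced abstention to one of the experts that caused it.

Fix a round with weights $w_i$, sampling rates $s_i$ and advice $y_i$. For $a\in\{0,*,1\}$, let $D(a)=\{i:y_i\ne a\}$. If this set is nonempty, let $j(a)$ be a member with the largest $s_i$. For $i\in D(a)$ define
$$r_i(a,y)=\ell(a,y)-\ell(y_i,y),\qquad \rho_i(a,y)=\begin{cases}c-\ell(y_i,y)&i=j(a),\\ r_i(a,y)&i\ne j(a),\end{cases}$$
and let $F(a,y)=\sum_{i\in D(a)}w_is_i\,(\rho_i(a,y)+\kappa)$.

**Lemma 5.** *There is a distribution $\nu$ on $\{0,*,1\}$ such that $\mathbb E_{a\sim\nu}F(a,y)\le0$ for both values of $y$.*

The proof is in Appendix B. Finding $\nu$ amounts to solving a $3\times2$ matrix game.

> **Algorithm 2: Prediction with feedback only upon abstention**
>
> **Initialization:** $w_{1,i}=z_{1,i}=1$ for all $i$.
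>
> For $t=1,2,\dots$:
> 1. Set $s_{t,i}=1/(z_{t,i}\vee1)$ and draw a provisional prediction $a_t$ from the distribution of Lemma 5.
> 2. Draw an independent uniform $U_t$ and let $A_t=\{i\in D(a_t):U_t\le s_{t,i}\}$.
> 3. If $A_t=\emptyset$, predict $a_t$. Otherwise abstain, observe $y_t$, and for $i\in A_t$ set
> $$w_{t+1,i}=w_{t,i}\big(1+\eta(\rho_i(a_t,y_t)+\kappa)\big),\qquad z_{t+1,i}=z_{t,i}-\eta\, r_i(a_t,y_t)(z_{t,i}\vee1).$$
> All other values stay unchanged.

**Theorem 6.** *For every $T$ and every environment, Algorithm 2 satisfies*
$$R_T\le\frac{8(N-1)}{\gamma}\log\Big(1+\frac{\gamma T}8\Big).$$

The proof, also in Appendix B, extends that of Theorem 1.

## 4 Lower bound

We now show that the factors $N$, $\gamma^{-2}$ and $\log T$ are needed together. This holds even if the learner knows $T$ and the sequence is fixed in advance.

**Theorem 7.** *Let $c\in[\frac14,\frac12)$ and $R\ge1$. If a learner has $R_T\le R$ on every fixed sequence of advice and outcomes, then on some such sequence*
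$$Q_T\ge\frac{N-1}{18\gamma^2}\,J,\qquad\text{where }J=\Big\lfloor\log_{25}\Big(1+\frac{\gamma T}{NR}\Big)\Big\rfloor .$$

The idea is to give each expert $J$ chances to come back, each long enough to erase all its earlier losses. The learner must test every one of them.

*Proof.* Put $c'=c-\gamma/4\ge\frac18$ and $\Delta=1-2c'=3\gamma/2$. Let $m=\lceil16R/\gamma\rceil$, so that $\Delta m\ge24R$ and $m\le24R/\gamma$.

For $i\in[N-1]$ and $j\in[J]$, block $(i,j)$ consists of $m_j=25^{j-1}m$ rounds in which expert $i$ advises $1$ and all others advise $0$. We place the blocks in lexicographic order. Their total length is $(N-1)m(25^J-1)/24\le T$. Call a round *idle* if the outcome and all advice are $0$. The instantaneous regret in an idle round is nonnegative.

Under the law $P_0$, the outcomes in the blocks are i.i.d. Bernoulli$(c')$ and the remaining rounds are idle. The law $P_{ij}$ agrees with $P_0$ before block $(i,j)$, has i.i.d. Bernoulli$(1-c')$ outcomes in that block, and is idle afterwards. By averaging, the expected regret to each expert is at most $R$ under all these laws.

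In a block round under $P_0$, the predictions $0,*,1$ have expected regrets $0,\gamma/4,\Delta$ to expert $N$. Counting only block rounds, we obtain
$$\Delta\,\mathbb E_0\#\{t:\hat y_t=1\}+\frac\gamma4\,\mathbb E_0\#\{t:\hat y_t=*\}\le\mathbb E_0\sum_{t=1}^Tr_{t,N}\le R. \tag{5}$$
Fix $(i,j)$ and let $X$ be the fraction of rounds in this block with $\hat y_t=1$. By (5), $\mathbb E_0X\le R/(\Delta m_j)\le\frac1{24}$.

Now consider the expected regret to expert $i$ under $P_{ij}$. It is nonnegative in the blocks of earlier experts. It is at least $-\Delta$ in each of the $(m_j-m)/24$ rounds of the blocks $(i,l)$ with $l<j$. In block $(i,j)$ it is $0$ when the learner predicts $1$, and at least $\gamma/4=\Delta/6$ otherwise. Therefore
$$\frac\Delta6\,m_j(1-\mathbb E_{ij}X)\le R+\frac{\Delta(m_j-m)}{24}\le\frac{\Delta m_j}{24},$$
and so $\mathbb E_{ij}X\ge\frac34$.

It follows that the two laws of the learner's actions and observations, up to the end of the block, are at total variation distance at least $\frac{17}{24}$. By Pinsker's inequality, their relative entropy is at least $2(\frac{17}{24})^2>1$. If $Q_{ij}$ counts the queries in the block, the chain rule shows that this relative entropy equals
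$$\mathbb E_0[Q_{ij}]\cdot\Delta\log\frac{1-c'}{c'}\le\mathbb E_0[Q_{ij}]\,\frac{\Delta^2}{c'}\le18\gamma^2\,\mathbb E_0[Q_{ij}].$$
Summing over the blocks gives
$$\mathbb E_0\sum_{i,j}Q_{ij}\ge\frac{(N-1)J}{18\gamma^2}. \tag{6}$$
Some fixed sequence attains at least this average. ∎

*Proof of Corollary 2.* The assumptions give $\gamma T/(NR)\ge25\sqrt{T/R}$, so $J\ge\frac12\log_{25}(T/R)$ in Theorem 7. For the upper bound, apply Theorem 1 with $\lambda=8\log N/(\gamma R)$ and use $\log N\le T/R$. ∎

The same construction shows that Theorem 6 is tight.

**Corollary 8.** *Let $c\in[\frac14,\frac12)$ and $T\ge(25N/\gamma)^4$. With feedback only upon abstention, every learner has $R_T\ge(N-1)\log T/(1000\gamma)$ on some sequence.*

*Proof.* We have $\sqrt T\ge25NT^{1/4}/\gamma$, so the claim holds if the worst-case regret exceeds $\sqrt T$. Otherwise, use the construction above with $R=\sqrt T$, for which $J\ge\frac14\log_{25}T$. Every query is now an abstention. By (5) and (6), the regret under $P_0$ is at least $(N-1)J/(72\gamma)$. Finally, $288\log25<1000$. ∎

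## 5 Extensions

### 5.1 High-probability bounds

The counters of Algorithm 1 are unbiased but coarse, and Theorem 1 controls only the expected regret. To control the realized regret, we let the sampling rate of an expert depend on how often it has dissented, which is known without any labels.

Fix $\delta\in(0,1)$ and define, for $k=0,1,\dots$,
$$\pi_k=\frac1{N(k+1)(k+2)},\qquad b_k=\log\frac2{\delta\pi_k},\qquad m_k=2^k\Big\lceil\frac{224\,b_{k+1}}{\gamma^2}\Big\rceil .$$

> **Algorithm 3.** Cut the dissents of each expert into consecutive epochs $k=0,1,\dots$, where epoch $k$ contains $m_k$ dissents. When expert $i$ enters epoch $k$, reset its weight to $\pi_k$, and use $s_{t,i}=2^{-k}$ until the epoch ends. Predict, query and update the weights as in Algorithm 1.

Let $n_T(M)$ be the number of rounds $t\le T$ in which some expert with fewer than $M$ earlier dissents dissents. Put
$$L=\lfloor\log_2T\rfloor,\qquad K=\Big\lceil\frac{224\,b_{L+1}}{\gamma^2}\Big\rceil=O\Big(\frac1{\gamma^{2}}\log\frac{N(L+1)}\delta\Big).$$

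**Theorem 9.** *With probability at least $1-\delta$, Algorithm 3 satisfies, simultaneously for all $T$ and all $i$,*
$$\sum_{t=1}^Tr_{t,i}\le\frac{16}\gamma\log\frac{4N}\delta .$$
*Moreover, for every $T$,*
$$Q_T\le\sum_{k=0}^L2^{-k}\,\mathbb E\,n_T(2^{k+1}K)\le2NK(L+1). \tag{7}$$

A high-probability $O(\log N)$ bound with all labels observed is due to van der Hoeven et al. (2022). For fixed $N,\gamma,\delta$, Theorem 9 obtains one from $O(\log T\log\log T)$ labels. This theorem and the next two are proved in Appendix B.

### 5.2 Large and infinite sets of experts

Suppose now that the advice is $h(x_t)$, where $x_t$ is an instance and $h$ ranges over a class $\mathcal H$ of $\{0,1\}$-valued functions. The *eluder dimension* $\mathfrak e$ of $\mathcal H$ (Russo and Van Roy, 2013; Foster et al., 2021) is the supremum of those $n$ for which there are $h_0,\dots,h_n\in\mathcal H$ and points $x_1,\dots,x_n$ such that, for each $j\in[n]$,
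$$h_j(x_j)\ne h_0(x_j)\qquad\text{and}\qquad h_j(x_l)=h_0(x_l)\ \text{ for all }l<j.$$

**Theorem 10.** *Let the instances and the outcomes be adversarial.*

*(a) If $\mathcal H$ is finite, Algorithm 3 satisfies $Q_T\le2(\mathfrak e+1)K(L+1)$.*

*(b) If $c>0$ and $R>0$, every learner that guarantees $R_T\le R$ has, on some sequence,*
$$Q_T\ge\tfrac12\min\big\{\mathfrak e,\ \lfloor T/\lceil2R/c\rceil\rfloor\big\}.$$

For example, the $2^d$ parities on $d$ bits have $\mathfrak e=d$, because the points in the definition must be linearly independent. For constant $\gamma$ and $\delta$, they admit regret $O(d)$ with $O(d(d+\log\log T)\log T)$ labels.

Every class with $|\mathcal H|\ge2^n$ has $\mathfrak e\ge n$ (see Hanneke, 2024). Indeed, one can repeatedly split the surviving hypotheses by a point $x_j$, keep the larger part, and take $h_j$ from the other part, with $h_0$ any final survivor. Hence, for $0<c<\frac12$, *a class admits polylogarithmic regret with polylogarithmically many labels if and only if it is finite*.

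Infinite classes become tractable when the instances are random, even if the labels stay adversarial. Let $\mu$ be a distribution on instances, and let $\mathrm{DIS}(V)$ be the set of points on which the members of $V\subseteq\mathcal H$ are not unanimous. The *disagreement coefficient* (Hanneke, 2007) is
$$\theta=1\vee\sup_{h\in\mathcal H,\ \varepsilon\ge1/T}\ \frac1\varepsilon\,\mu\big(\mathrm{DIS}(\{h'\in\mathcal H:\mu(h'\ne h)\le\varepsilon\})\big).$$

**Theorem 11.** *Let $\mathcal H$ be a suitably measurable class of VC dimension $d\ge1$, and let $T\ge2$. Suppose that each $x_t$ is drawn from a known $\mu$, independently of the past, and that the environment chooses $y_t$ after seeing $x_t$. There is a learner whose realized regret to the best $h\in\mathcal H$ is $O\big((d\log T+\log\frac1\delta)/\gamma\big)$ with probability at least $1-2\delta$, and which satisfies*
$$Q_T=O\Big(\frac{\theta}{\gamma^2}\Big(d\log T+\log\frac1\delta\Big)\log^2T\Big).$$

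Up to logarithmic factors, this is the label complexity that Puchkin and Zhivotovskiy (2021) obtain for i.i.d. labels. Their method does not need to know $\mu$, whereas ours needs no assumption on the labels.

### 5.3 Multiclass classification and changing costs

With more than two labels, let $1-u$ be the weight fraction of the most popular label. Abstain with probability $\min\{2u,1\}$ and otherwise predict that label.

If $u\le\frac12$, the proof of Lemma 3 still applies, because an outcome other than the most popular label costs the experts at least $1-u$. If $u>\frac12$, the learner pays $c$ and the experts pay at least $u$, so the normalized sum in Lemma 3 is at most $c-u+\kappa<0$. Theorems 1 and 9 use the prediction rule only through this lemma, so they hold unchanged for any number of labels.

Neu and Zhivotovskiy (2020) also treat changing costs $c_t\le\frac12$ under a Tsybakov-type condition. For $\alpha>0$ below, we recover their regret rate with sublinearly many labels, provided each cost is announced before the prediction.

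**Corollary 12.** *Let $T\ge 2\vee\log N$, $\alpha\in[0,1)$ and $\beta>0$. Suppose that the costs are fixed in advance and satisfy $\#\{t:\frac12-c_t<x\}\le\beta Tx^{\alpha/(1-\alpha)}$ for all $x>0$. Then there is a learner for which, with constants depending only on $\beta$,*
$$R_T=O\Big((\log N)^{\frac1{2-\alpha}}T^{\frac{1-\alpha}{2-\alpha}}\Big)\qquad\text{and}\qquad Q_T=O\Big(NT^{\frac{2-2\alpha}{2-\alpha}}\log T\Big).$$

*Proof.* Set $\gamma=(\log N/T)^{(1-\alpha)/(2-\alpha)}$. On the rounds with $1-2c_t\ge\gamma$, run Algorithm 1 with $\lambda=1$ as if the cost were $(1-\gamma)/2$. This can only overstate its loss.

At most $T_0=\beta T\gamma^{\alpha/(1-\alpha)}=\beta\log N/\gamma^2$ rounds remain. Query all of them and run exponential weights with learning rate $\gamma$, whose regret is at most $\log N/\gamma+\gamma T_0/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). In total, $R_T=O(\log N/\gamma)$ and $Q_T=O(N\gamma^{-2}\log T)$. ∎

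## 6 Concluding remarks and directions of future research

A reject option that is only slightly better than a coin flip reduces the number of labels needed for optimal regret from linear to logarithmic in $T$. The mechanism is inequality (4). Every query increases the product $w\,G(z)$ of each expert involved, whichever label is seen. In expectation the first factor is bounded and the second grows at most linearly, so only logarithmically many queries can occur.

Several gaps remain. Our matching bounds assume $c\ge\frac14$ and a horizon that is polynomially large in $N/\gamma$, and we do not know the optimal trade-off outside this range. The two parts of Theorem 10 differ by a factor of about $\gamma^{-2}\log|\mathcal H|\log T$, so the exact coefficient of $\log T$ for a given class is open. It would also be useful to remove the knowledge of $\mu$ from Theorem 11.

## Appendix A. Why is curvature not enough?

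Theorem 1 extends to $[0,1]$-valued advice charged with the absolute loss. Replace each piece of advice $f$ by an independent Bernoulli$(f)$ bit, whose expected loss is $|f-y_t|$. The square loss has no such guarantee, although it also gives constant regret under full information.

**Example.** *Under the square loss, a learner with $Q_T\le Q$ on every sequence, where $Q\ge1$, has worst-case regret at least $T/(64Q)$ against two constant experts.*

Let $\varepsilon^2=1/(32Q)$, and let the experts predict $p_\pm=\frac12\pm\varepsilon$. Under the law $P_\pm$, the outcomes are i.i.d. Bernoulli$(p_\pm)$, and the regret to the matching expert is $\sum_t\mathbb E_\pm(\hat y_t-p_\pm)^2$.

The relative entropy between the two laws of the learner's actions and observations is at most $16\varepsilon^2Q=\frac12$. So their total variation distance is at most $\frac12$. Since $(a-p_+)^2+(a-p_-)^2\ge2\varepsilon^2$ for every $a$, the two regrets sum to at least $T\varepsilon^2$, and the claim follows.

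## Appendix B. Omitted proofs

### Proof of Lemma 5

By the minimax theorem, it suffices to find, for each $p\in[0,1]$, an action $a$ with $\mathbb EF(a,y)\le0$ when $y\sim\mathrm{Bernoulli}(p)$. By symmetry assume $p\le\frac12$. We choose $a$ so that $\mathbb E\rho_i(a,y)\le-\kappa$ for all $i\in D(a)$.

If $p\ge c+\kappa$, take $a=*$. Every expert has expected loss at least $p$, so $\mathbb E\rho_i\le c-p\le-\kappa$.

If $p<c+\kappa$, take $a=0$. Each $i\in D(0)$ has expected loss $1-p$, so
$$\mathbb E\rho_i\le(p\vee c)-(1-p)\le2(c+\kappa)-1=-\kappa.\qquad∎$$

### Proof of Theorem 6

In this proof, $r_{t,i}=\ell(a_t,y_t)-\ell(y_{t,i},y_t)$ refers to the provisional prediction. The learner's actual instantaneous regret is $r_{t,i}+\xi_t$, where
$$\xi_t=\big(c-\ell(a_t,y_t)\big)\,\mathbb I\{A_t\ne\emptyset\}\in[-1,1].$$
By Lemma 5, $\mathbb E_t\sum_i(w_{t+1,i}-w_{t,i})=\eta\,\mathbb E_tF(a_t,y_t)\le0$. Hence (2) and (3) hold with $\lambda=1$.

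If $A_t\ne\emptyset$, then $j=j(a_t)$ lies in $A_t$, because it has the largest sampling rate in $D(a_t)$. For this expert $\rho_j-r_j=\xi_t$. By Lemma 4, its product $w\,G(z)$ is multiplied by at least
$$1+\eta\xi_t+\gamma^2/48\ge1+\eta\xi_t+(\eta\xi_t)^2\ge e^{\eta\xi_t}.$$
The products of the other experts do not decrease. Therefore the final values satisfy
$$\eta\sum_t\xi_t\le\sum_j\big(\log w_j+\log G(z_j)\big).$$
By (2), we also have $\eta\,\mathbb E\sum_tr_{t,i}=\mathbb E(1-z_i)\le-\mathbb E\log G(z_i)$. Adding the two bounds and using (3) gives
$$\eta\,\mathbb E\sum_t(r_{t,i}+\xi_t)\le\mathbb E\sum_j\log w_j+\sum_{j\ne i}\mathbb E\log G(z_j)\le(N-1)\log(1+\eta T).\qquad∎$$

### Proof of Theorem 9

Give each pair $(i,k)$ its own weight $w_{t,i,k}$. It equals $\pi_k$ before epoch $k$ of expert $i$, follows the algorithm's updates during the epoch, and is frozen afterwards. By the computation in (1), $W_t=\sum_{i,k}w_{t,i,k}$ is a nonnegative supermartingale with $W_1=1$.

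Let $S_{t,i,k}$ be the sum of $r_{\tau,i}+\gamma/7$ over *all* dissents $\tau<t$ of expert $i$ in epoch $k$, whether queried or not. Define
$$\Phi_{t,i,k}=\frac{\pi_k^2}{w_{t,i,k}}\exp\big(2^{-k}\eta S_{t,i,k}\big).$$
For $r\in[-1,1]$, Lemma 4 and $1-\eta r\ge\frac78$ give
$$\frac1{1+\eta(r+\kappa)}\le\frac{1-\eta r}{1+\gamma^2/48}\le1-\eta r-\frac78\cdot\frac{\gamma^2}{49}=1-\eta\Big(r+\frac\gamma7\Big).$$
Suppose that round $t$ is a dissent of $i$ in epoch $k$, and put $x=2^{-k}\eta(r_{t,i}+\gamma/7)$. Averaging over $U_t$, the variable $\Phi_{t,i,k}$ is multiplied by at most $e^x(1-x)\le1$. In all other rounds it is unchanged.

Thus $W_t+\sum_{i,k}\Phi_{t,i,k}$ is a nonnegative supermartingale starting at $2$. By Ville's maximal inequality, with probability at least $1-\delta$ it never exceeds $2/\delta$. On this event, for all $t,i,k$,
$$\exp\big(2^{-k}\eta S_{t,i,k}\big)=\frac{\Phi_{t,i,k}\,w_{t,i,k}}{\pi_k^2}\le e^{2b_k},\qquad\text{that is,}\qquad S_{t,i,k}\le B_k:=\frac{16\cdot2^kb_k}\gamma .$$
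A completed epoch $k$ therefore contributes at most $B_k-\gamma m_k/7\le B_k-B_{k+1}$ to the regret against $i$. The current epoch $k'$ contributes at most $B_{k'}$. These bounds telescope to $B_0=\frac{16}\gamma\log\frac{4N}\delta$.

To prove (7), consider a round $t\le T$ with at least one dissenter, and let $k$ be the smallest epoch index among the dissenters. The query probability is $2^{-k}$. Reaching an epoch $k\ge1$ takes at least $m_{k-1}\ge2^k$ dissents, so $k\le L$. A dissenter in epoch $k$ has fewer than $m_0+\dots+m_k\le2^{k+1}K$ earlier dissents, so the round is counted in $n_T(2^{k+1}K)$. This gives the first inequality in (7). The second follows from $n_T(M)\le NM$. ∎

### Proof of Theorem 10

(a) By (7), it suffices to show that $n_T(M)\le(\mathfrak e+1)M$. We adapt the pigeonhole argument of Russo and Van Roy (2013).

For each round $t$ counted in $n_T(M)$, choose a dissenter $h_t$ with fewer than $M$ earlier dissents. Let $h_0$ be the hypothesis chosen in the last such round. Discard the counted rounds in which $h_0$ dissents; there are at most $M$ of them.

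In every remaining round $t$ we have $\hat y_t=h_0(x_t)\ne h_t(x_t)$. Moreover, $h_t$ differs from $h_0$ in fewer than $M$ earlier remaining rounds, since each of these is a dissent of $h_t$. Color the remaining rounds in order with $M$ colors, giving $t$ a color used by none of those earlier rounds. Each color class satisfies the definition of the eluder dimension with center $h_0$, so it has at most $\mathfrak e$ elements.

(b) Let $m=\lceil2R/c\rceil$ and $n=\min\{\mathfrak e,\lfloor T/m\rfloor\}$, which we may assume is positive. Take $h_0,\dots,h_n$ and $x_1,\dots,x_n$ as in the definition of $\mathfrak e$.

Sequence $0$ presents $x_1,\dots,x_n$ in blocks of $m$ repetitions, labeled by $h_0$, and then repeats its last example. Sequence $j\in[n]$ agrees with it before block $j$ and then repeats $(x_j,h_j(x_j))$ until the end. Each sequence has a perfect hypothesis, so the learner's expected total loss on each is at most $R$.

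Run the learner on sequences $0$ and $j$ with the same random bits, and let $E_j$ be the event that the first run makes no query in block $j$. On $E_j$, the two runs make the same predictions in this block against opposite labels. Their losses then sum to at least $2c$ per round. Hence $2cm\,\mathbb P(E_j)\le2R$, which gives $\mathbb P(E_j)\le\frac12$. Summing over $j$ shows that $Q_T\ge n/2$ on sequence $0$. ∎

### Proof of Theorem 11

Let $\mathcal H'\subseteq\mathcal H$ be a maximal $1/T$-separated set for the distance $\mu(h\ne h')$. By Haussler (1995), $N=|\mathcal H'|\le e(d+1)(2eT)^d$, so $\log N=O(d\log T)$. We run Algorithm 3 on $\mathcal H'$.

*Regret.* We use the following consequence of the Vapnik–Chervonenkis relative deviation bound (see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a family of sets with growth function $\mathcal S$, with probability at least $1-\delta$ every set $A$ in the family satisfies
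$$\#\{t\le T:x_t\in A\}\le2T\mu(A)+4\log\big(4\mathcal S(2T)/\delta\big).$$
The sets $\{h\ne h'\}$ with $h,h'\in\mathcal H$ have $\mathcal S(2T)\le(2T+1)^{2d}$. So on this event, every $h\in\mathcal H$ differs from its nearest point of $\mathcal H'$ in $O(d\log T+\log\frac1\delta)$ rounds. Together with Theorem 9, this proves the regret bound.

*Labels.* Fix an integer $M\ge2K$, and note that $M\ge4\log N$. Let $V_t$ be the set of $h\in\mathcal H'$ with fewer than $M$ dissents before round $t$. These sets decrease with $t$.

If round $t$ is counted in $n_T(M)$ and $x_t\notin\mathrm{DIS}(V_t)$, then $V_t$ is nonempty and all its members dissent. This happens at most $M$ times, because a member of $V_t$ in the last such round has dissented in all the earlier ones.

It remains to bound $\mathbb P(x_t\in\mathrm{DIS}(V_t))$. For $t\ge2$, let $\varepsilon_t=(4M+8\log T)/(t-1)\ge1/T$. If $\mu(h\ne h')>\varepsilon_t$, the Chernoff bound shows that $h$ and $h'$ differ on fewer than $2M$ of $x_1,\dots,x_{t-1}$ with probability at most $e^{-M/2}/T$. Any two members of $V_t$ differ on fewer than $2M$ of these points, since each difference is a dissent of at least one of them.

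By a union bound over the at most $N^2\le e^{M/2}$ pairs, $V_t$ has $\mu$-diameter at most $\varepsilon_t$ with probability at least $1-1/T$. As $x_t$ is independent of $V_t$, we get $\mathbb P(x_t\in\mathrm{DIS}(V_t))\le\theta\varepsilon_t+1/T$. Summing over $t$ yields
$$\mathbb E\,n_T(M)\le M+2+\theta\,(4M+8\log T)(1+\log T).$$
Substituting this into (7) gives $Q_T=O(\theta K\log^2T)$. Since $K=O\big((d\log T+\log\frac1\delta)/\gamma^2\big)$, the claim follows. ∎
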